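# The Least Cost of the Gaussian Surrogate Flow: Sharp Wasserstein Gap Bounds and Log-Star Path Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rostami, Laleg-Kirati and Tembine transport Gaussian components with the velocity matrix $\frac12\dot\Sigma\Sigma^{-1}$ along a straight covariance path. We ask how cheap this field becomes when the path is free, and how many linear pieces are needed to approach that cost. The least cost $D^2$ is the squared geodesic distance of the largest monotone metric of quantum information geometry. We determine $D$ within a factor of two by a closed formula, for every pair of covariances in every dimension. We then find the optimal upper bounds on $D$ in terms of the Wasserstein and trace distances, and give an explicit path that meets them. Finally, for condition number $\kappa$, the worst-case loss with $N=1,2,3,4,\dots$ pieces has order $\sqrt\kappa,\ \log\kappa,\ \sqrt{\log\kappa},\ \log\log\kappa,\dots$. No result assumes locality or commutativity.

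## I. Introduction

A flow matching construction chooses a path of distributions and a velocity field that generates it. For Gaussian endpoints, the least kinetic energy over both choices is the squared Bures–Wasserstein distance [1]. Simpler fields are easier to evaluate, but they may cost more.

Rostami, Laleg-Kirati and Tembine [2] build Gaussian mixture flows from the component field

$$v(t,x)=\dot\mu(t)+\tfrac12\dot\Sigma(t)\Sigma(t)^{-1}(x-\mu(t)),\tag{1}$$

with $\mu$ and $\Sigma$ interpolated linearly. They compare its cost $C$ with the Wasserstein cost for nearby commuting covariances, and they reach distant covariances by path splitting. Their knots lie on the original segment, so splitting changes the analysis and leaves the flow unchanged. Path design for commuting Gaussians is studied in [3].

The field (1) is valid along any covariance path. This raises the question studied here: *if the knots are free, how small can the cost be made, and how many knots does it take?*

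The energy of (1) is, up to a factor $4$, the right logarithmic derivative (RLD) metric, the largest of Petz's monotone metrics [4]. Geodesic distances are known for the Bures and Wigner–Yanase metrics (see [5]) and for the qubit metrics of constant curvature [6]. The RLD metric is none of these. The best general estimate we know is Jenčová's [5], which in our normalization reads

$$W^2\le D^2\le \operatorname{Tr}(\Sigma_0+\Sigma_1-2\,\Sigma_0\#\Sigma_1),\tag{2}$$

where $\#$ is the geometric mean. For density matrices, Matsumoto [7] showed that her path is optimal among paths with commuting logarithmic derivatives. Both sides of (2) can miss $D^2$ by an arbitrarily large factor, already in dimension two (Table II).

We prove three results.

1. A closed-form quantity $P$ satisfies $P\le D^2\le4P$ for all covariances.
2. For a given total variance, we find the largest possible value of $D$ at each Wasserstein distance and at each trace distance. In particular $D^2\le\frac\pi2\|\Sigma_1-\Sigma_0\|_1$, and $\pi/2$ is optimal.
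3. We determine the worst-case loss of $N$-piece paths up to absolute constants. A constant loss takes $2\log^*\kappa+O(1)$ pieces.

*Organization of the paper.* Section II sets up the problem, and Sections III–V present the three results. Section VI applies them to mixtures and monotone metrics. Section VII gives a regime map and Section VIII concludes. Longer proofs are in the Appendix.

*Notation.* All covariances are positive definite. Table I lists the main symbols.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\Sigma_0,\Sigma_1\in\mathbb S^d_{++}$ | source and target covariances |
| $\Delta$ | $\Sigma_1-\Sigma_0$ |
| $\tau$ | total variance $\operatorname{Tr}\Sigma_0+\operatorname{Tr}\Sigma_1$ |
| $W$ | $W_2(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1))$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_1$ | Euclidean, Frobenius and trace norms |
| $\preceq$ | positive semidefinite order |
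| $\beta(\alpha)$ | $\sqrt{\alpha(\pi-\alpha)}$, increasing on $[0,\pi/2]$ |

## II. Problem Formulation

### A. Cost of a covariance path

The mean contributes $\int_0^1\|\dot\mu\|^2dt$ to the energy of (1), independently of $\Sigma$. Linear interpolation minimizes this term, so we omit it until Section VI. The covariance contribution of a piecewise $C^1$ path in $\mathbb S^d_{++}$ is

$$E(\Sigma)=\int_0^1g_{\Sigma(t)}(\dot\Sigma(t))\,dt,\qquad g_\Sigma(H)=\tfrac14\operatorname{Tr}(H\Sigma^{-1}H).$$

Let $C(\Sigma_0,\Sigma_1)$ be the cost of the straight path, which is the surrogate of [2]. Define

$$D^2=\inf_\Sigma E(\Sigma),\qquad C_N=\inf\Big(\sum_{k=1}^N\sqrt{C(\Sigma^{(k-1)},\Sigma^{(k)})}\Big)^2 .$$

The first infimum is over paths from $\Sigma_0$ to $\Sigma_1$. The second is over knots in $\mathbb S_{++}^d$ with $\Sigma^{(0)}=\Sigma_0$ and $\Sigma^{(N)}=\Sigma_1$.

Running paths of costs $E_k$ one after another, with durations $h_k$ summing to one, costs $\sum E_k/h_k$. The best durations give $(\sum\sqrt{E_k})^2$. Hence $C_N$ is the least cost with $N$ linear pieces, and $D$ satisfies the triangle inequality. Polygonal interpolants of a $C^1$ arc converge to it uniformly together with their derivatives, so

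$$C=C_1\ge C_2\ge\cdots,\qquad \lim_{N\to\infty}C_N=D^2.\tag{3}$$

### B. Elementary estimates

We use the formula [1]

$$W=\min\{\|X-Y\|_F:\ X,Y\in\mathbb R^{d\times d},\ XX^\top=\Sigma_0,\ YY^\top=\Sigma_1\}.\tag{4}$$

**Lemma 1 (Compression and lifting).**

(a) If $U$ has orthonormal columns, then $g_\Sigma(H)\ge g_{U^\top\Sigma U}(U^\top HU)$. If $v$ is a unit vector, then $4g_\Sigma(H)\ge\|Hv\|^2/(v^\top\Sigma v)$.

(b) $|\sqrt{\operatorname{Tr}\Sigma_0}-\sqrt{\operatorname{Tr}\Sigma_1}|\le W\le D$.

(c) If $\Sigma=FF^\top\succ0$ for a rectangular matrix $F(t)$, and $\dot FF^\top$ is symmetric, then $g_\Sigma(\dot\Sigma)\le\|\dot F\|_F^2$.

*Proof.* See Appendix A. ∎

These facts are standard, and the lift in (c) is the one used in [5]. Its hypothesis says that the columns of $F$, viewed as particles, have zero total angular momentum. Optimal rotation under this constraint, with a different cost, is studied in [8].

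## III. How Large Is the Least Cost?

Define the quadratic mean $S$ and the quantity $P$ by

$$S=\Big(\frac{\Sigma_0^2+\Sigma_1^2}2\Big)^{1/2},\qquad P(\Sigma_0,\Sigma_1)=2\operatorname{Tr}S-\tau .$$

Computing $P$ requires only the eigenvalues of $\Sigma_0^2+\Sigma_1^2$. Sra [9, Corollary 3.3, exponent $1/2$] proved that

$$\Big(\operatorname{Tr}\sqrt{(X+Y)/2}-\tfrac12\operatorname{Tr}\sqrt X-\tfrac12\operatorname{Tr}\sqrt Y\Big)^{1/2}$$

is a metric on Hermitian positive definite matrices. Taking $X=\Sigma_0^2$ and $Y=\Sigma_1^2$ shows that $\sqrt P$ is a metric.

**Theorem 1 (Closed form within a factor of two).** For all $d$ and all $\Sigma_0,\Sigma_1\in\mathbb S^d_{++}$,

$$P\le D^2\le4P .$$

*Proof.* For $i=0,1$ put $\chi_i=\operatorname{Tr}((S-\Sigma_i)S^{-1}(S-\Sigma_i))$. Expanding and using $\Sigma_0^2+\Sigma_1^2=2S^2$ gives $\chi_0+\chi_1=2P$. Therefore

$$\sqrt{\operatorname{Tr}(\Delta S^{-1}\Delta)}\le\sqrt{\chi_0}+\sqrt{\chi_1}\le2\sqrt P.\tag{5}$$

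The path $(1-t^2)\Sigma_i+t^2S$ dominates $t^2S$ and has derivative $2t(S-\Sigma_i)$, so its cost is at most $\chi_i$. The triangle inequality and (5) give $D\le2\sqrt P$.

For the lower bound, let $M=(\Sigma_0+\Sigma_1)/2$. Since $S^2=M^2+\Delta^2/4$,

$$g_M(\Delta)-P=\operatorname{Tr}((S-M)M^{-1}(S-M))\ge0 .$$

Operator convexity of the inverse gives $g_M(\Delta)\le C$. Thus $P\le C$ for every pair. Apply this to each piece of a chain of knots and use the triangle inequality for $\sqrt P$. This gives $P\le C_N$ for all $N$, and (3) completes the proof. ∎

**Remark 1.** The lower constant is optimal: take $\Sigma_1=c\Sigma_0$ with $c\to1$. Table II shows that the upper constant cannot be less than $\pi$. For two pure states, the normalized matrix $S$ is the intermediate state in Matsumoto's example [7, Proposition 6].

## IV. Sharp Gap Bound Without Locality

The comparison with $W$ is simplest in terms of angles in $[0,\pi/2]$, defined by

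$$\sin\theta_T=\frac{\|\Delta\|_1}\tau,\qquad\cos\theta_W=1-\frac{W^2}\tau,\qquad\cos\theta_D=1-\frac{D^2}\tau .$$

These are well defined because $W^2\le D^2\le\tau$ by (2).

**Theorem 2 (Optimal gap bound).** For all $d$ and all $\Sigma_0,\Sigma_1\in\mathbb S^d_{++}$,

$$\theta_T\le\theta_W\le\theta_D\le\sqrt{\theta_T(\pi-\theta_T)}\le\sqrt{\theta_W(\pi-\theta_W)},\tag{6}$$

$$D^2\le\frac\pi2\|\Delta\|_1\le\pi\sqrt{\tau/2}\;W.\tag{7}$$

One explicit smooth path has a cost satisfying all these upper bounds. For every $d\ge2$, the bounds on $\theta_D$ are optimal at each value of $\theta_T$ or $\theta_W$ in $(0,\pi/2)$, and the constants in (7) are optimal.

The first two inequalities of (6) are known; the first is the Fuchs–van de Graaf inequality [10]. The new part is the upper bound on $\theta_D$, which rests on two lemmas.

The first lemma moves a rank-one covariance through an angle $\alpha$. A fraction $1-\alpha/\pi$ of the mass turns the short way and the rest turns the long way, so that the angular momenta cancel.

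**Lemma 2 (Counter-rotation).** Let $a,b\ne0$ make an angle $\alpha\in[0,\pi/2]$. There is an explicit smooth $F:[0,1]\to\mathbb R^{d\times2}$ such that $FF^\top$ runs from $aa^\top$ to $bb^\top$, $\dot FF^\top$ is symmetric, the range of $F(t)$ contains $a$ for $t<1$, and

$$\|\dot F\|_F^2=\|a\|^2+\|b\|^2-2\|a\|\|b\|\cos\beta(\alpha).$$

*Proof.* See Appendix B. ∎

The second lemma splits any pair into rank-one pairs without increasing the total trace distance.

**Lemma 3 (Rank-one splitting).** There are explicit bases $(a_k)$ and $(b_k)$ of $\mathbb R^d$ with

$$\Sigma_0=\sum_ka_ka_k^\top,\qquad\Sigma_1=\sum_kb_kb_k^\top,\qquad\sum_k\|b_k+a_k\|\,\|b_k-a_k\|=\|\Delta\|_1 .$$

*Proof.* See Appendix C. ∎

Optimality comes from the *thin pair*

$$\Sigma_0=\operatorname{diag}(1-\varepsilon,\varepsilon),\qquad\Sigma_1=R_\alpha\Sigma_0R_\alpha^\top,\tag{8}$$

where $R_\alpha$ is the rotation by $\alpha\in(0,\pi/2]$. For $d>2$, append the block $\varepsilon I_{d-2}$ to both matrices. By Lemma 1(a), this changes neither $D$ nor $C_N$.

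**Proposition 1 (Exact cost of a thin rotation).** For (8), as $\varepsilon\to0$, we have $\theta_T\to\alpha$, $\theta_W\to\alpha$ and $\theta_D\to\beta(\alpha)$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Let $X,Y$ attain (4). Then $\Delta$ is the symmetric part of $(Y+X)(Y-X)^\top$, so

$$\|\Delta\|_1\le\|Y+X\|_F\|Y-X\|_F=W\sqrt{2\tau-W^2}=\tau\sin\theta_W .$$

This proves the first and last inequalities of (6) and the second of (7). Lemma 1(b) gives $\theta_W\le\theta_D$.

Take the vectors of Lemma 3, and change the sign of $b_k$ where needed so that its angle $\alpha_k$ with $a_k$ is at most $\pi/2$. Let $F_k$ be the curve of Lemma 2 for $(a_k,b_k)$, and set

$$\Sigma^\star(t)=\sum_{k=1}^dF_k(t)F_k(t)^\top.\tag{9}$$

This path joins $\Sigma_0$ to $\Sigma_1$. It is positive definite because the $a_k$ form a basis. Put

$$\tau_k=\|a_k\|^2+\|b_k\|^2,\qquad z_k=2\|a_k\|\|b_k\|/\tau_k\in(0,1],$$

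$$x_k=\sqrt{1-z_k^2\cos^2\alpha_k},\qquad y_k=z_k\cos\beta(\alpha_k).$$

Let $(\bar x,\bar y)$ be the average of the points $(x_k,y_k)$ with weights $\tau_k/\tau$. Since $\tau_kx_k=\|b_k+a_k\|\|b_k-a_k\|$, Lemma 3 gives $\bar x=\sin\theta_T$. Lemma 1(c), applied to $F=[F_1,\dots,F_d]$, gives

$$D^2\le E(\Sigma^\star)\le\tau(1-\bar y).\tag{10}$$

Consider $\Psi(x,y)=\arccos^2x+\arccos^2y$ on $[0,1]^2$. The derivative of $\arccos^2x$ is $-2u/\sin u$ with $u=\arccos x$, which is negative and increasing in $x$. So $\Psi$ is convex and decreasing in each variable. It equals $\pi^2/4$ at $(1,0)$ and at every point $(\sin\alpha,\cos\beta(\alpha))$.

Concavity of $z\mapsto\sqrt{1-z^2\cos^2\alpha_k}$ gives, coordinatewise,

$$(x_k,y_k)\ge(1-z_k)(1,0)+z_k(\sin\alpha_k,\cos\beta(\alpha_k)).$$

Hence $\Psi(x_k,y_k)\le\pi^2/4$, and by convexity $\Psi(\bar x,\bar y)\le\pi^2/4$. That is,

$$\arccos^2\bar y\le\frac{\pi^2}4-\Big(\frac\pi2-\theta_T\Big)^2=\beta(\theta_T)^2 .$$

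With (10), this completes (6). The tangent plane of $\Psi$ at $(0,1)$ gives $\Psi(\bar x,\bar y)\ge\pi^2/4-\pi\bar x+2(1-\bar y)$. Thus $1-\bar y\le\frac\pi2\bar x$, which completes (7).

Proposition 1 shows that the upper bounds in (6) are optimal, and letting $\alpha\to0$ does the same for (7). For $\Sigma_1=c\Sigma_0$, the path $(1-t+t\sqrt c)^2\Sigma_0$ costs $(\sqrt c-1)^2\operatorname{Tr}\Sigma_0=\tau(1-\cos\theta_T)$. So $\theta_T=\theta_W=\theta_D$ for these pairs, and the lower bounds are attained. ∎

## V. Path Splitting with Free Knots

Fix $d\ge2$ and $\kappa>1$. Let $\mathcal R_N(\kappa)$ be the supremum of $C_N/D^2$ over distinct $\Sigma_0,\Sigma_1\in\mathbb S^d_{++}$ whose eigenvalues lie in a common interval $[m,\kappa m]$. Define

$$L_0=\kappa,\qquad L_{i+1}=\max(1,\log L_i),\qquad\Lambda_N=\begin{cases}L_j,&N=2j,\\ \sqrt{L_j},&N=2j+1.\end{cases}$$

**Theorem 3 (Price of $N$ pieces).** For all $d\ge2$, $\kappa>1$ and $N\ge1$,

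$$\frac{\Lambda_N}{100\pi}\le\mathcal R_N(\kappa)\le28\,\Lambda_N .$$

The upper bound is achieved with explicit knots on the broken line from $\Sigma_0$ through $S$ to $\Sigma_1$.

*Proof.* Appendix E proves the upper bound and Appendix F the lower bound. ∎

Let $\log^*\kappa$ be the least $j$ with $L_j=1$. Then $2\log^*\kappa$ pieces come within a factor $28$ of the best path. Conversely, $\mathcal R_N(\kappa)\le K$ forces $L_{\lfloor N/2\rfloor}\le(100\pi K)^2$, and hence $N\ge2\log^*\kappa-O_K(1)$.

The reason is that a thin covariance must be widened before it can turn cheaply. At bounded cost, one linear piece can raise a small eigenvalue $\varepsilon$ only to about $1/\log(1/\varepsilon)$. The same steps must then be undone at the other end.

## VI. Mixture Flows and Monotone Metrics

### A. Gaussian mixtures

Let $w_{ij}$ be any coupling of the component weights of two Gaussian mixtures. For each pair $(i,j)$, use the field (1) with a linear mean and the covariance path (9). Call the resulting density $\rho_{ij}$ and the field $v_{ij}$. As in [2], set $\rho_t=\sum w_{ij}\rho_{ij}$ and $u=\sum w_{ij}\rho_{ij}v_{ij}/\rho_t$.

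**Corollary 1.** Let $M_w^2=\sum w_{ij}W_{2,ij}^2$, where $W_{2,ij}$ is the Wasserstein distance between the two components, means included. Let $\sigma^2=\frac12\sum w_{ij}\tau_{ij}$, where $\tau_{ij}$ is their total variance. Then

$$\int_0^1\!\!\int\|u\|^2\rho_t\,dx\,dt\le M_w^2+\pi\sigma M_w .$$

*Proof.* Jensen's inequality gives $\|u\|^2\rho_t\le\sum w_{ij}\|v_{ij}\|^2\rho_{ij}$. By Theorem 2, pair $(i,j)$ costs at most $W_{2,ij}^2+\pi\sqrt{\tau_{ij}/2}\,W_{2,ij}$. Sum and apply Cauchy–Schwarz. ∎

### B. Density matrices

The upper and lower bounds of Theorems 1 and 2 hold for complex Hermitian matrices, with adjoints in place of transposes. The only additional point is that $a_k^*b_k$ is real, which is checked in Appendix C. Every monotone metric with the Fisher normalization is at most $4g$ [4].

**Corollary 2.** Let two positive definite density matrices have trace distance $T=\frac12\|\Delta\|_1$. Their geodesic distance within the density matrices, for any such metric, is at most

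$$\sqrt{\pi^2-4\arccos^2T}.$$

For the RLD metric this is optimal at each $T\in(0,1)$, already for qubits.

*Proof.* Divide the path (9) by its trace. By Theorem 2 and (11) below, the resulting path has $g$-length at most $\beta(\theta_T)$. Twice this number is the stated bound. For optimality, note that $g$ is jointly convex, so taking real parts does not lengthen a path between real matrices. The length bound of Appendix D then applies. ∎

## VII. Regime Map

Table II separates the costs on the thin pair. The row for $D^2$ is Proposition 1, and the row for $C$ follows from (13) below. The others are direct $2\times2$ computations.

**Table II. The pair (8) in the limit $\varepsilon\to0$.**

| Quantity | Limit | Small $\alpha$ |
|---|---|---|
| $W^2$ | $2-2\cos\alpha$ | $\sim\alpha^2$ |
| $P$ | $2\sqrt{1+\sin\alpha}-2$ | $\sim\alpha$ |
| $D^2$ | $2-2\cos\sqrt{\alpha(\pi-\alpha)}$ | $\sim\pi\alpha$ |
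| Upper bound in (2) | $2$ | $2$ |
| $C$ | $\infty$ | $\infty$ |

For a general pair, Theorem 1 gives two tests, each accurate within a factor of four. The ratio $C/P$ measures how much a better path can save. The ratio $P/W^2$ measures the loss caused by the field (1) itself. When the second ratio is large, no choice of path or knots can make the field competitive with exact Wasserstein transport.

## VIII. Conclusion

The least cost of the surrogate field is comparable to a closed formula, is bounded independently of conditioning, and is approached within a constant factor by $2\log^*\kappa$ linear pieces. It can still be of first order in the Wasserstein distance, and Theorem 2 gives the exact worst case. We have not obtained an exact formula for $D$ on general pairs. The best upper constant in Theorem 1 lies in $[\pi,4]$ and remains undetermined.

## Appendix

### A. Proof of Lemma 1

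(a) The matrix $\Sigma^{1/2}U(U^\top\Sigma U)^{-1}U^\top\Sigma^{1/2}$ is an orthogonal projection, so $\Sigma^{-1}\succeq U(U^\top\Sigma U)^{-1}U^\top$. Hence

$$4g_\Sigma(H)\ge\operatorname{Tr}\big(HU(U^\top\Sigma U)^{-1}U^\top H\big).$$

Taking $U=v$ gives the second claim. The first follows from $\operatorname{Tr}Z\ge\operatorname{Tr}(U^\top ZU)$ for $Z\succeq0$.

(b) The first inequality follows from (4). Given a path, solve $\dot F=\frac12\dot\Sigma\Sigma^{-1}F$ with $F(0)=\Sigma_0^{1/2}$. Then $FF^\top=\Sigma$, since both solve the same linear equation, and $\|\dot F\|_F^2=g_\Sigma(\dot\Sigma)$. Thus $W^2\le\|F(1)-F(0)\|_F^2\le E(\Sigma)$.

(c) Here $\dot\Sigma=2\dot FF^\top=2F\dot F^\top$. So $g_\Sigma(\dot\Sigma)=\operatorname{Tr}(\dot F\,\Pi\,\dot F^\top)$, where $\Pi=F^\top(FF^\top)^{-1}F$ is an orthogonal projection. ∎

### B. Proof of Lemma 2

If $\alpha=0$, take $F=[(1-t)a+tb,\ 0]$. Otherwise choose orthonormal $e_1,e_2$ such that, with $e(\phi)=e_1\cos\phi+e_2\sin\phi$, we have $a=\|a\|e(0)$ and $b=\|b\|e(\alpha)$. For $s\in[0,1]$ set

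$$G(s)=\Big[\sqrt{1-\tfrac\alpha\pi}\;e(\alpha s),\ \ \sqrt{\tfrac\alpha\pi}\;e((\alpha-\pi)s)\Big].$$

Then $GG^\top$ runs from $e(0)e(0)^\top$ to $e(\alpha)e(\alpha)^\top$, and $\|G\|_F=1$. Writing $\beta=\beta(\alpha)$,

$$\|G'\|_F^2=(1-\tfrac\alpha\pi)\alpha^2+\tfrac\alpha\pi(\pi-\alpha)^2=\beta^2,$$

$$G'G^\top-GG'^\top=\big[(1-\tfrac\alpha\pi)\alpha+\tfrac\alpha\pi(\alpha-\pi)\big](e_2e_1^\top-e_1e_2^\top)=0 .$$

Define smooth functions $\rho(t)>0$ and $s(t)\in[0,1]$ by the identity of complex numbers

$$(1-t)\|a\|+t\|b\|e^{\mathrm i\beta}=\rho(t)e^{\mathrm i\beta s(t)},$$

and put $F(t)=\rho(t)G(s(t))$. The endpoints are as required, and $\dot FF^\top=\rho\dot\rho\,GG^\top+\rho^2\dot s\,G'G^\top$ is symmetric. Also

$$\|\dot F\|_F^2=\dot\rho^2+\rho^2\beta^2\dot s^2=\big|\,\|b\|e^{\mathrm i\beta}-\|a\|\,\big|^2,$$

which is the stated value. For $0<t<1$, the columns of $F$ make the angle $\pi s(t)\in(0,\pi)$, so they span the plane of $a$ and $b$. ∎

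### C. Proof of Lemma 3

Start from the factorization used in [5]:

$$X=\Sigma_0^{1/2},\qquad Y=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^{1/2}.$$

Then $XX^\top=\Sigma_0$, $YY^\top=\Sigma_1$, and $YX^\top$ is symmetric. The matrix $U=Y+X$ is invertible, and $(Y-X)U^\top=\Delta$.

Write $\Delta=J|\Delta|$ with $J$ symmetric and orthogonal. Let $(o_k)$ be an orthonormal eigenbasis of $U^{-1}|\Delta|U^{-\top}$, with eigenvalues $\nu_k\ge0$. Set $a_k=Xo_k$ and $b_k=Yo_k$. These are bases and give the two required decompositions. Moreover,

$$b_k-a_k=J|\Delta|U^{-\top}o_k=\nu_kJUo_k=\nu_kJ(b_k+a_k).$$

Therefore

$$\sum_k\|b_k+a_k\|\|b_k-a_k\|=\sum_k\nu_k\|Uo_k\|^2=\operatorname{Tr}|\Delta| .$$

In the complex case $J$ is Hermitian, so $(b_k+a_k)^*(b_k-a_k)$ is real. Hence $a_k^*b_k$ is real, and Lemma 2 applies in the real span of $a_k$ and $b_k$. ∎

### D. Proof of Proposition 1

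We may take $d=2$. The limits of $\theta_T$ and $\theta_W$ follow from $\|\Delta\|_1=2(1-2\varepsilon)\sin\alpha$ and $\operatorname{Tr}(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\to\cos\alpha$. Inequality (6), whose proof does not use this proposition, gives $\limsup\theta_D\le\beta(\alpha)$. It remains to prove the lower bound.

*1) Reduction to unit trace.* In any dimension, write a path between trace-one matrices as $\Sigma=\rho^2\hat\Sigma$ with $\operatorname{Tr}\hat\Sigma=1$. Expanding gives

$$g_\Sigma(\dot\Sigma)=\dot\rho^2+\rho^2g_{\hat\Sigma}(\dot{\hat\Sigma}).$$

Let $s(t)$ be the $g$-length of $\hat\Sigma$ on $[0,t]$. The planar curve $\rho e^{\mathrm i\min(s,\pi)}$ has squared speed at most $g_\Sigma(\dot\Sigma)$. Hence

$$E(\Sigma)\ge2-2\cos\min(s(1),\pi).\tag{11}$$

It suffices to show that $s(1)\ge\beta(\alpha)-\arccos(1-2\varepsilon)$ for every path joining the pair (8).

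*2) A length bound in the disc.* Write

$$\hat\Sigma=\frac12\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix},\qquad\zeta=x+\mathrm iy .$$

Since $\dot{\hat\Sigma}^2=\frac14|\dot\zeta|^2I$ and $\operatorname{Tr}\hat\Sigma^{-1}=4/(1-|\zeta|^2)$, the length element is $|d\zeta|/(2\sqrt{1-|\zeta|^2})$. This is the metric of the classical terrestrial brachistochrone problem [11]. We include the short proof of the bound we need.

The curve runs from $1-2\varepsilon$ to $(1-2\varepsilon)e^{2\mathrm i\alpha}$. Extend both ends radially to the unit circle, which adds length $\arccos(1-2\varepsilon)$. Let $\ell$ be the extended length and $r_0=\min|\zeta|$. We show that $\ell\ge\beta(\alpha)$.

If $r_0=0$, the radial motion alone gives $\ell\ge\pi/2\ge\beta(\alpha)$. Otherwise write $\zeta=re^{\mathrm i\varphi}$. By Cauchy–Schwarz, $|d\zeta|\ge c_1|dr|+c_2r|d\varphi|$ whenever $c_1^2+c_2^2=1$. The choice $c_2=r_0\sqrt{1-r^2}\big/\big(r\sqrt{1-r_0^2}\big)\le1$ gives

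$$\frac{|d\zeta|}{\sqrt{1-r^2}}\ge\frac1{\sqrt{1-r_0^2}}\bigg(\sqrt{\frac{r^2-r_0^2}{1-r^2}}\,\frac{|dr|}r+r_0|d\varphi|\bigg).$$

The radius crosses $[r_0,1]$ at least twice, and $\varphi$ varies by at least $2\alpha$. Also

$$\int_{r_0}^1\sqrt{\frac{r^2-r_0^2}{1-r^2}}\,\frac{dr}r=\frac\pi2(1-r_0).$$

Thus

$$2\ell\ge\frac{\pi-(\pi-2\alpha)r_0}{\sqrt{1-r_0^2}}\ge2\beta(\alpha).$$

The last step is Cauchy–Schwarz again, using $4\beta(\alpha)^2+(\pi-2\alpha)^2=\pi^2$. ∎

### E. Upper bound in Theorem 3

All costs are homogeneous of degree one, so assume $I\preceq\Sigma_0,\Sigma_1\preceq\kappa I$. By Theorem 1, it suffices to show $C_N\le28\Lambda_NP$.

*1) One piece.* Let $\Sigma(t)$ be the straight path and $h=2\min(t,1-t)$. Then

$$hS^2\preceq(1-t)\Sigma_0^2+t\Sigma_1^2\preceq\kappa\Sigma(t)\preceq\kappa\Sigma(t)^2 .$$

The square root is operator monotone, so $\Sigma(t)\succeq\sqrt{h/\kappa}\,S$. By (5),

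$$C\le P\sqrt\kappa\int_0^1h^{-1/2}dt=2\sqrt\kappa\,P .$$

*2) Several pieces.* Let $j=\lfloor N/2\rfloor\ge1$. If $L_{j-1}=1$, then $j\ge2$, $\Lambda_N=\Lambda_{N-2}$ and $C_N\le C_{N-2}$. By induction we may therefore assume $L_{j-1}>1$. Then $L_{i-1}=e^{L_i}$ for $1\le i<j$, so

$$\sum_{i=1}^{j-1}L_i^{-1/2}\le1+e^{-1/2}+e^{-e/2}+e^{-e^e/2}+\dots<2.\tag{12}$$

Put $u_0=0$, $u_i=L_i^{-2}$ for $1\le i<j$, and $u_j=\Lambda_N/L_j$. These numbers increase and are at most one. For $p=0,1$, let

$$Z_p(u)=(1-u)\Sigma_p+uS .$$

Use the knots $Z_0(u_0),\dots,Z_0(u_j),Z_1(u_j),\dots,Z_1(u_0)$. If $N$ is even, then $u_j=1$ and the two middle knots coincide. In both cases there are $N$ pieces.

Since $S\preceq\kappa I$, we have $Z_p(u)\succeq\max(u,1/\kappa)S$. Hence

$$C\big(Z_p(u_{i-1}),Z_p(u_i)\big)\le\frac{\chi_pu_i}4\int_{u_{i-1}}^1\frac{du}{\max(u,1/\kappa)}\le\frac{\chi_pu_iL_i}2 .$$

Here the integral is $1+\log\kappa\le2L_1$ for $i=1$, and at most $2\log L_{i-1}\le2L_i$ for $i\ge2$.

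For odd $N$, the middle segment dominates $u_jS$ and has increment $(1-u_j)\Delta$. By (5), it costs at most $P/u_j=P\Lambda_N$. Summing square roots and using (5) and (12),

$$\sqrt{C_N}\le\sqrt{2P}\,\big(2+\sqrt{\Lambda_N}\big)+\sqrt{P\Lambda_N}\le(3\sqrt2+1)\sqrt{P\Lambda_N}.$$

Finally, $(3\sqrt2+1)^2<28$. ∎

### F. Lower bound in Theorem 3

Let $j=\lfloor N/2\rfloor$. If $L_j<10$, the claim follows from $C_N\ge D^2$. So assume $L_j\ge10$. Then $L_i=\log L_{i-1}\ge10$ for $1\le i\le j$.

Take the pair (8) with $\varepsilon=1/(1+\kappa)$ and $\sin\alpha=1/\Lambda_N$. Again we may take $d=2$. By (7), $D^2\le\pi/\Lambda_N$, so it suffices to prove $C_N\ge1/100$.

Suppose instead that some chain has piece costs $c_k$ with $\sum\sqrt{c_k}\le1/10$. By Lemma 1(b), every knot has trace in $[0.81,1.21]$.

*1) All knots are thin.* Let $X,Y$ be adjacent knots, in either order, with cost $c\le1/100$. Let $v$ be a unit eigenvector of $X$ for $x=\lambda_{\min}(X)$, and put $y=v^\top Yv$. Integrating Lemma 1(a) along the segment gives

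$$\|(Y-xI)v\|^2\le4c\,\mathrm{LM}(x,y),\qquad\mathrm{LM}(x,y)=\frac{y-x}{\log y-\log x}.\tag{13}$$

The logarithmic mean $\mathrm{LM}$ is increasing in both arguments, and $\mathrm{LM}(x,x)=x$. The left side of (13) is at least $(y-x)^2$, so $(y-x)\log(y/x)\le1/25$. It follows that, for $1\le i\le j$,

$$x\le1/L_{i-1}\quad\Longrightarrow\quad y\le1/L_i.\tag{14}$$

Indeed, with $L=L_i\ge10$, the conditions $x\le e^{-L}$ and $y>1/L$ would give

$$(y-x)\log\frac yx\ge(1-Le^{-L})\Big(1-\frac{\log L}L\Big)>\frac12 .$$

The endpoints have smallest eigenvalue $\varepsilon\le1/L_0$, and $\lambda_{\min}(Y)\le y$. By induction, a knot $i\le j$ steps from either end has smallest eigenvalue at most $1/L_i\le0.1$. This covers all knots. Each knot therefore has largest eigenvalue at least $0.71$, and a well-defined major axis.

*2) Thin knots turn slowly.* Let $\phi\in[0,\pi/2]$ be the angle between the major axes of $X$ and $Y$. The component of $(Y-xI)v$ along the major axis of $Y$ has length $(\lambda_{\max}(Y)-x)\sin\phi\ge0.6\sin\phi$. By (13),

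$$\sin^2\phi\le12c\,\mathrm{LM}(x,y).$$

For the first $j$ and last $j$ pieces, let $X$ be the knot nearer the corresponding end. Then (14) gives

$$\mathrm{LM}(x,y)\le\mathrm{LM}(e^{-L_j},1/L_j)\le2/L_j^2\le2/\Lambda_N^2 .$$

If $N$ is odd, one middle piece remains. There both $x$ and $y$ are at most $\Lambda_N^{-2}+1.21\sin^2\phi$, and so is their logarithmic mean. Since $c\le1/100$, this gives $\sin^2\phi\le15c/\Lambda_N^2$.

Thus every piece satisfies $\sin\phi_k\le5\sqrt{c_k}/\Lambda_N$. The sine of the angle between two lines is the operator-norm distance between their projections, so it obeys the triangle inequality. Therefore

$$\frac1{\Lambda_N}=\sin\alpha\le\sum_k\sin\phi_k\le\frac1{2\Lambda_N},$$

a contradiction. ∎
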